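\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\push}{\mathrm{push}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Exact Inversion: A Sharp Law Relating\\ Function Evaluations and Storage in Rectified Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers invert a rectified flow only approximately. To return an image bit for bit, a solver must store, along with the latent, at least the information that the flow destroys by contracting volume. The known black-box method that reaches this volume bound needs the full Jacobian. We determine how close one can get with $N$ evaluations of the velocity. For smooth flows in dimension $d\gg N$ whose mean squared strain rate is at most $\sigma^2$, the minimax storage exceeds the volume bound by
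\[
(1+o(1))\,\sigma^2 d/N \quad\text{nats}.
\]
The lower bound covers all adaptive randomized algorithms. It is explicit for every $N$, and it holds even for perfectly straight flows. The upper bound is attained by a randomized form of FireFlow's velocity-reusing midpoint rule, which is bit-exact and uses one evaluation per step in each direction. We also bound the reconstruction error of every approximate round trip in terms of its number of evaluations and its bit budget.
\end{abstract}

\section{Introduction}
Editing a real image with a flow model starts with inversion. The image is carried to a noise latent, from which it should be recoverable. The cost of this round trip is the number of function evaluations (NFEs), and much recent work aims at better reconstructions from fewer of them.

FireFlow \cite{fireflow} made two contributions to this effort. The first is a solver that reuses the previous midpoint velocity and so reaches second order with one NFE per step. The second is a thesis: a rectified flow should be cheap to invert because its velocity is nearly constant along trajectories. This leaves a basic question open. \emph{How good can the round trip be with $N$ evaluations, and which property of the flow sets the limit?}

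The question needs a bit budget, because a solver that may store anything can store the image. We therefore ask for an accurate latent and an exact reconstruction, and we count the storage. A flow $\Phi$ changes volume by the factor $\det D\Phi$, so the storage must contain a term $-\log\det D\Phi$. Local bits-back coding \cite{lbb} attains this term, but for a black-box flow it forms the $d\times d$ Jacobian. That is out of reach for image latents. To our knowledge, the published literature gives no trade-off between storage and NFEs.

We find this trade-off, including its constant. The limit is set by the \emph{strain rate}, the symmetric part of the Jacobian of the velocity. Our main result, Theorem~\ref{thm:main}, says that the minimax excess over the volume bound is $(1+o(1))\sigma^2d/N$, where $\sigma^2$ bounds the mean squared strain rate. Straightness does not remove this cost: the lower bound applies to flows that a single Euler step solves exactly. FireFlow's solver, on the other hand, turns out to be close to the right one. Once its midpoints are suitably randomized, it is exactly invertible and asymptotically within a factor $3/2$ of the optimum. Averaging $m$ reused velocities lowers the factor to $1+\frac1{2m}$. Table~\ref{tab:comp} places the result among earlier methods.

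\begin{table}[h]
\centering\footnotesize
\caption{Inversion with $n$ steps. The last row is the storage in excess of the volume bound.}
\label{tab:comp}
\begin{tabular}{lccccc}
\toprule
\textbf{Methods} & FireFlow \cite{fireflow} & BELM \cite{belm} & Rex \cite{rex} & Local bits-back \cite{lbb} & \textbf{This paper}\\
\midrule
\textbf{NFE, one way} & $n+1$ & about $n$ & $2n$ per stage & full Jacobian & $n+4$\\
\textbf{Round trip} & approximate & exact over $\R$ & exact over $\R$ & bit-exact & bit-exact\\
\textbf{Excess} & -- & a second latent & a second latent & negligible (net) & $(1+o(1))\sigma^2d/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and related works}
\subsection{Rectified Flow}
A rectified flow \cite{reflow} transports data at $t=0$ to standard Gaussian noise at $t=1$ along
\begin{equation}
X'(t)=v(X(t),t),\qquad X(0)=x,\qquad \Phi(x):=X(1).
\end{equation}
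Along a trajectory we write $J(t)=Dv(X(t),t)$ for the spatial Jacobian and $S(t)=\frac12(J(t)+J(t)^\top)$ for the strain rate. Liouville's formula gives $\log\det D\Phi(x)=\int_0^1\tr J\,dt$.

Logarithms are natural. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Their per-coordinate versions are $|x|=\|x\|/\sqrt d$ and $|M|_F=\|M\|_F/\sqrt d$. On scalars, $|\cdot|$ is the absolute value.

\begin{assumption}\label{ass}
The field $v$ is continuous and is $C^2$ in $x$. For some $L\ge1$,
\[
\|Dv\|_{\rm op}\le L,\qquad |\Delta v|\le L,\qquad |Dv(x,t)-Dv(y,t')|_F\le L\big(|x-y|+|t-t'|\big),
\]
where $\Delta$ is the componentwise Laplacian. Along the trajectory from $x$, a number $B=B(x)\ge1$ satisfies
\[
|X'|,\ |X''|,\ |X'''|\le B,\qquad |(\tr J)''|\le B^2d .
\]
\end{assumption}
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $L$. In particular they do not depend on $d$.

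\subsection{Inversion}
RF-Solver \cite{rfsolver}, FireFlow \cite{fireflow} and near-reversible Runge--Kutta schemes \cite{ees} make the round-trip error small. EDICT \cite{edict}, BDIA \cite{bdia}, BELM \cite{belm}, the McCallum--Foster method \cite{mf} and Rex \cite{rex} make it zero in real arithmetic by carrying a second state. Integer updates make Hamiltonian integrators bit-reversible \cite{lv}. Maclaurin et al.\ \cite{maclaurin} handle a known scalar contraction by saving the lost digits in an integer buffer. The following model lets us compare all exact methods.

\begin{definition}\label{def}
Fix $\eta\in(0,1]$ and an integer $K\ge1$. An input $x$ is presented as $\tilde x$, obtained by rounding each coordinate down to $(\eta/K)\Z$. An \emph{exact inverter} is an encoder and a decoder that share a random seed and access $v$ only by evaluating it. The encoder maps $\tilde x$ to a latent $z\in\eta\Z^d$ and an integer $s\ge1$. The decoder recovers $\tilde x$ from $(z,s)$, for every input and seed. The \emph{excess storage} is
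\begin{equation}
R=\log s-d\log K+\log\det D\Phi(x).
\end{equation}
\end{definition}
The latent is useful for editing only if $z\approx\Phi(x)$, and we always impose such a requirement. Then about $K^d/\det D\Phi(x)$ inputs share each latent. The logarithm of this number is the volume bound, an instance of Landauer's principle \cite{landauer}, and $R$ measures what is stored beyond it. The model grants no free initial message and no amortization over many images.

\subsection{Coding with Flows}
Our solver uses bits-back coding \cite{hinton,townsend}, asymmetric numeral systems \cite{duda} and subtractive dither \cite{ziv}. Ho et al.\ \cite{lbb} introduced the idea of obtaining a log-determinant by bits-back coding of a small perturbation. Their efficient algorithms, like those of \cite{iflow}, need structured layers. Ratios of forward and backward noise densities also serve as importance weights \cite{snf}, and flow perturbation \cite{fp,fpp} uses random perturbations to avoid Jacobians. In our solver the noise similarly acts as a Hutchinson probe \cite{hutchinson}.

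A dissipation of order $1/N$ is familiar for $N$-stage thermodynamic processes \cite{salamon}. Our lower bound assumes no such stagewise form. It uses the rotation-invariance technique of matrix--vector query complexity \cite{wimmer,simchowitz}.

\section{Motivation}
\textbf{Limits of Deterministic Solvers: }
The volume bound depends on all $d$ directions, while $N$ evaluations inspect only $N$ of them. A deterministic solver has to allow for contraction in every direction it has not seen.

\begin{proposition}\label{prop:det}
Suppose a deterministic encoder makes at most $N$ evaluations. Suppose that for the field $v(x)=-\sigma x$ it is injective and satisfies $|z-\Phi(x)|\le\varepsilon$ at all grid points with $|x|\le1$. Then there are a symmetric matrix $J$ with eigenvalues $\pm\sigma$ and a grid point with $|x|\le1$ such that, for the field $v(x)=Jx$,
\[
R\ge 2\sigma(d-N)-2e^{\sigma}(\varepsilon+\eta)\,d .
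\]
\end{proposition}
\textbf{Implication.} While $N\ll d$, more steps or a higher order cannot bring a deterministic solver near the volume bound on every input. The evaluation points have to be random.

\medskip\noindent\textbf{Connection to Velocity Reuse: }
With step size $h$, FireFlow evaluates the velocity $v_i$ at $a_i=y_i+\frac h2v_{i-1}$ and sets $y_{i+1}=y_i+hv_i$. Run backward from $y_{i+1}$ and $v_{i+1}$, it evaluates at $b_i=y_{i+1}-\frac h2v_{i+1}$ instead. The two points differ by a second difference:
\begin{equation}
a_i-b_i=\tfrac h2\,(v_{i-1}-2v_i+v_{i+1}).
\end{equation}
Along a smooth trajectory this is of order $h^3$, whereas second-order accuracy tolerates a displacement of order $h^2$. So there is room to replace $a_i$ by a random point whose law is almost the same when centered at $b_i$. We will pay only for the difference between these two laws.

\section{Method}
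Fix integers $1\le m\le\kappa$ and $n\ge\kappa^4$. Here $m$ is the number of reused velocities and $\kappa$ sets the noise level. Put
\[
h=1/n,\qquad \tau_i=(i+\tfrac12)h,\qquad \delta=\kappa^3h^2 .
\]
Let $\varphi$ be the density of $g+w$, where $g\sim\mathcal N(0,I_d)$ and $w$ is independent and uniform on $[-\frac1{2\kappa},\frac1{2\kappa}]^d$.

\medskip\noindent\textbf{Randomized Midpoints: }
Let $y_0$ be $\tilde x$ rounded down to $\eta\Z^d$. For $0\le i<n$ set
\begin{align}
a_i&=y_i+\frac h{2m}\sum_{j=1}^m v_{i-j}, & q_i&=a_i+\delta u_i,\label{eq:a}\\
v_i&=[\,v(q_i,\tau_i)\,], & y_{i+1}&=y_i+hv_i,\label{eq:y}
\end{align}
and output $z=y_n$. The bracket rounds to the nearest point of $(\eta/h)\Z^d$, so every $y_i$ lies in $\eta\Z^d$. The noise $u_i$ is specified below. The decoder's estimate of the same midpoint is
\begin{equation}\label{eq:b}
b_i=y_{i+1}-\frac h{2m}\sum_{j=1}^m v_{i+j}.
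\end{equation}
Velocities with indices outside $[0,n)$ are extrapolated from two evaluations at each end:
\begin{align}
f_0&=v(y_0,0), & f_1&=v(y_0+hf_0,h), & v_i&=f_0+(i+\tfrac12)(f_1-f_0) && (i<0),\label{eq:start}\\
f_0'&=v(y_n,1), & f_1'&=v(y_n-hf_0',1-h), & v_i&=f_0'+(i-n+\tfrac12)(f_0'-f_1') && (i\ge n).\label{eq:end}
\end{align}
With $m=1$ and without noise or rounding, the interior steps are those of FireFlow.

\medskip\noindent\textbf{Reading the Noise from the Input: }
The seed consists of independent uniform variables $\omega_i\in[0,1/\kappa)^d$ and $\zeta_i\in[0,1)$. For any center $a$,
\[
P_i(q\mid a)=\kappa^{-d}\varphi\big((q-a)/\delta\big),\qquad q\in\Lambda_i:=\delta(\omega_i+\kappa^{-1}\Z^d),
\]
is a probability distribution on $\Lambda_i$, because its values are the Gaussian masses of cubes that tile $\R^d$. Partition $[0,1)$ into half-open intervals $I_q$ of these lengths. This can be done one coordinate at a time, listing $\Z$ as $0,1,-1,2,\dots$.

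Let $\rho(s)\in[0,1)$ be the van der Corput sequence, which reflects the binary digits of $s$ about the binary point. Give each integer $s\ge0$ the \emph{label} $q$ for which $\zeta_i+\rho(s)\bmod1$ lies in $I_q$. Define
\[
\pop_{i,a}(s)=\big(\text{the label $q$ of $s$},\ \ \#\{0\le t<s:\ t\text{ has label }q\}\big).
\]
This is a bijection (Lemma~\ref{lem:reg}), and $\push_{i,a}$ denotes its inverse. A pop multiplies the integer by about $P_i(q\mid a)$, and a push divides it by about that amount.

The encoder keeps an integer register. Its initial value is $s_0=K^d+r$, where $r\in[0,K^d)$ has the entries of $K(\tilde x-y_0)/\eta$ as its base-$K$ digits. The encoder obtains $q_i$ by a pop centered at $a_i$. After $m$ further steps it knows $b_i$, and it returns $q_i$ to the register by a push centered at $b_i$. The decoder undoes these operations in reverse order. Appendix~\ref{app:code} gives both procedures. Each holds $O(m)$ vectors besides the register.

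\begin{proposition}\label{prop:exact}
For every function $v$, this is an exact inverter with $n+4$ evaluations in each direction, and the decoder recovers every $y_i$ and $q_i$. For every input, $u_0,\dots,u_{n-1}$ are independent with density $\varphi$.
\end{proposition}

Exactness thus needs no regularity. Regularity governs the accuracy and the storage.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $d\ge n^2$ and $\eta\le n^{-5}$. For every input $x$, with expectations over the seed,
\begin{align}
\big(\E|z-\Phi(x)|^2\big)^{1/2}&\le CB\kappa^2/n^2,\label{eq:acc}\\
\E R&\le\Big(1+\frac1{2m}\Big)\frac1n\int_0^1\|S(t)\|_F^2\,dt+\frac{CB^2d}{\kappa n}
+d\,\big(Cm(B^2+\log\kappa)-\log K\big)_+ .\label{eq:store}
\end{align}
\end{theorem}

For fixed $m$ and $\kappa$ the solver has order two. The last term of \eqref{eq:store} then vanishes once the input has a fixed number of bits per coordinate more than the latent, a number independent of $n$ and $d$. The solver never computes a Jacobian or a divergence. Rotation of the flow does not appear in the leading term.

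\medskip\noindent\textbf{Editing: }
To edit, run the decoder from $z$ with the field of the new prompt and a fresh seed, and keep $y_0$. This recursion is the time reversal of \eqref{eq:a}--\eqref{eq:y}. Hence \eqref{eq:acc}, applied to the reversed new field, shows that the edited trajectory is also computed to second order.

\section{Optimality}
\subsection{A Lower Bound for Every Number of Evaluations}
Fix distinct $\mu_1,\dots,\mu_k>0$. Consider data $\mathcal N(0,\Sigma)$ with spectral decomposition $\Sigma=\sum_j\mu_j\Pi_j$. Let the field be $v(x,t)=F_t(\Sigma)x$, where $F_t$ is any fixed scalar function with $\int_0^1F_t(\mu)\,dt=-\frac12\log\mu$. Then $\Phi=\Sigma^{-1/2}$. Two examples are
\[
F_t(\mu)=\frac{t-(1-t)\mu}{t^2+(1-t)^2\mu}\qquad\text{and}\qquad F_t(\mu)=\frac{\mu^{-1/2}-1}{1+t(\mu^{-1/2}-1)} .
\]
The first is the ideal rectified flow of the independent coupling. The second is its reflow, whose velocity is exactly constant along each trajectory.

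For a probability vector $p$ with positive entries, define a power mean and its limit, the geometric mean:
\[
M_N=\Big(\sum_jp_j\mu_j^{1/(N+1)}\Big)^{N+1},\qquad M_\infty=\prod_j\mu_j^{p_j}.
\]

\begin{theorem}\label{thm:lower}
Fix $N\ge0$, $K$ and $\eta$. Let $d\to\infty$, and let $\Pi_j$ have rank $d_j$ with $d_j/d\to p_j$. Take expectations over uniformly random eigenspaces, $x\sim\mathcal N(0,\Sigma)$ and the seed.
\begin{enumerate}
\item[(a)] Suppose an inverter is exact on this family of fields, for all ranks, and $\E|z-\Phi(x)|^2\le\varepsilon^2$. If its encoder makes at most $N$ evaluations, then
\[
\liminf_{d\to\infty}\frac{\E R}{d}\ \ge\ \frac12\log\frac{M_N}{M_\infty}-\varepsilon-\frac{\varepsilon^2}2-\frac{\eta^2}{24}.
\]
The decoder may make any number of evaluations.
\item[(b)] If exactness is required only for the given ranks $d_j$, the same bound holds with $N$ counting the evaluations of encoder and decoder together.
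\item[(c)] Suppose an encoder maps $x$ to a prefix-free message of expected length at most $rd$ nats, and a decoder outputs $\hat x$. If together they make at most $N$ evaluations, then
\[
\liminf_{d\to\infty}\E|x-\hat x|^2\ \ge\ M_N\,e^{-2r}.
\]
\end{enumerate}
All three statements remain true if an evaluation at $a$ returns all of $\Pi_1a,\dots,\Pi_ka$.
\end{theorem}

The last clause covers Jacobian products, and also calls to the exact flow map or its inverse, as a distilled model might provide. For $N=0$, the ratio $M_0/M_\infty$ is the classical transform coding gain \cite{huang}. The theorem limits how fast evaluations can recover that gain. Part (c) replaces the geometric mean in Shannon's lower bound on distortion by the power mean of order $1/(N+1)$.

As an example, take two equally frequent eigenvalues with ratio $10^4$, and $N=9$, the cost of eight FireFlow steps. The main term in (a) is about $0.74$ bits per coordinate, even for the perfectly straight flow.

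\subsection{The Sharp Law}
Fix $\sigma>0$ and $L\ge(1+\sigma)^3e^\sigma$. Let $\mathcal F_d$ be the class of fields that satisfy Assumption~\ref{ass} with $B(x)\le L(1+|\Phi(x)|)$ and have
\[
\int_0^1|S(t)|_F^2\,dt\le\sigma^2\qquad\text{along every trajectory.}
\]
Draw the input from the model, so that $\Phi(x)\sim\mathcal N(0,I_d)$. Define
\[
R^*_{N,d}=\inf\ \sup_{v\in\mathcal F_d}\ \E R .
\]
The infimum is over inverters that are exact on $\mathcal F_d$, make at most $N$ evaluations in each direction, and satisfy $(\E|z-\Phi(x)|^2)^{1/2}\le N^{-5/4}$ on $\mathcal F_d$. A tolerance of order $o(1/N)$ is needed here, since inflating $z$ by a factor $1+\varepsilon$ already changes the volume bound by about $\varepsilon d$.

\begin{theorem}\label{thm:main}
Let $N\ge C$, $\eta\le N^{-5}$ and $\log K\ge C\sqrt N$. Then
\[
\frac{\sigma^2}{N}-\frac{C}{N^{5/4}}\ \le\ \liminf_{d\to\infty}\frac{R^*_{N,d}}d\ \le\ \limsup_{d\to\infty}\frac{R^*_{N,d}}d\ \le\ \frac{\sigma^2}{N}+\frac{C}{N^{5/4}} .
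\]
\end{theorem}

The hard fields in the proof are $\sigma(2\Pi-I)x$, with $\Pi$ an orthogonal projection. The same law holds on the family of straight flows with the same maps $\Phi=e^{\sigma(2\Pi-I)}$. Indeed, one evaluation of either field determines $\Pi a$, and so simulates one evaluation of the other.

\section{Conclusion}
Exact inversion with $N$ evaluations costs $(1+o(1))\sigma^2d/N$ nats beyond the volume bound. Velocity reuse with randomized midpoints attains this cost, and no algorithm improves the constant. Straight trajectories make a flow cheap to integrate. Making it cheap to invert exactly also requires control of its strain. Appendix~\ref{app:lim} describes the scope of these results.

\newpage
\appendix
\section{The Pseudo-code for Inversion and Reconstruction}\label{app:code}

\begin{algorithm}[H]
\small
\caption{Inversion (encoder)}\label{alg:enc}
\begin{algorithmic}[1]
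\STATE Split $\tilde x$ into $y_0$ and $s\gets s_0$. Compute \eqref{eq:start}. \hfill\COMMENT{2 NFEs}
\FOR{$l=0,\dots,n+m-1$}
\IF{$l<n$}
\STATE Compute $a_l$. Set $(q_l,s)\gets\pop_{l,a_l}(s)$.
\STATE $v_l\gets[v(q_l,\tau_l)]$, \ $y_{l+1}\gets y_l+hv_l$ \hfill\COMMENT{1 NFE}
\STATE If $l=n-1$, compute \eqref{eq:end}. \hfill\COMMENT{2 NFEs}
\ENDIF
\STATE If $l\ge m$, put $i=l-m$, compute $b_i$ and set $s\gets\push_{i,b_i}(q_i,s)$.
\ENDFOR
\STATE \textbf{return} $(y_n,\ s+1)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\small
\caption{Reconstruction (decoder)}\label{alg:dec}
\begin{algorithmic}[1]
\STATE $y_n\gets z$, \ $s\gets s-1$. Compute \eqref{eq:end}. \hfill\COMMENT{2 NFEs}
\FOR{$l=n+m-1,\dots,0$}
\IF{$l\ge m$}
\STATE Put $i=l-m$ and compute $b_i$. Set $(q_i,s)\gets\pop_{i,b_i}(s)$.
\STATE $v_i\gets[v(q_i,\tau_i)]$, \ $y_i\gets y_{i+1}-hv_i$ \hfill\COMMENT{1 NFE}
\STATE If $i=0$, compute \eqref{eq:start}. \hfill\COMMENT{2 NFEs}
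\ENDIF
\STATE If $l<n$, compute $a_l$ and set $s\gets\push_{l,a_l}(q_l,s)$.
\ENDFOR
\STATE \textbf{return} $\tilde x$, assembled from $y_0$ and $s=s_0$
\end{algorithmic}
\end{algorithm}

\section{Technical Proofs}
\subsection{Proof of Proposition \ref{prop:det}}
\begin{proof}
Let $\Omega$ be the volume of $\{|x|\le1\}$. Every point of a cube of side at most $\eta$ is within $\eta/2$ of its center in the norm $|\cdot|$. So there are at least $\Omega(K/\eta)^d(1-\eta/2)^d$ inputs with $|x|\le1$. For $v=-\sigma x$ their latents satisfy $|z|\le e^{-\sigma}+\varepsilon$, and there are at most $\Omega\eta^{-d}(e^{-\sigma}+\varepsilon+\eta/2)^d$ such latents. By injectivity, some input has
\[
\log s\ \ge\ d\log K+\sigma d+d\log\frac{1-\eta/2}{1+e^\sigma(\varepsilon+\eta/2)}\ \ge\ d\log K+\sigma d-2e^\sigma(\varepsilon+\eta)d .
\]
Let $H$ be the span of the points evaluated on this input. Let $J=-\sigma$ on $H$ and $J=\sigma$ on $H^\perp$. For $v=Jx$ the encoder receives the same answers and returns the same $s$. Now $\log\det D\Phi=\tr J\ge\sigma(d-2N)$, and the claim follows.
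\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}
\begin{lemma}\label{lem:reg}
The map $\pop_{i,a}:\Z_{\ge0}\to\Lambda_i\times\Z_{\ge0}$ is a bijection. If $\pop_{i,a}(s)=(q,s')$ and $P=P_i(q\mid a)$, then
\begin{equation}\label{eq:reg}
\sqrt{s'}\le\sqrt{sP}+2/P,\qquad \sqrt s\le\sqrt{s'/P}+2/P .
\end{equation}
\end{lemma}
\begin{proof}
The set $\{0,\dots,s-1\}$ is a union of at most $\log_2(s+1)\le2\sqrt s$ aligned dyadic blocks. On a block of length $2^j$, the values $\zeta_i+\rho(t)\bmod 1$ are $2^j$ equally spaced points of the circle. The number of them in $I_q$ differs from $2^jP$ by at most $1$. So the number of $t<s$ with label $q$ is within $2\sqrt s$ of $sP$. As $P>0$, every label occurs infinitely often, and the map is bijective.

We have shown $|s'-sP|\le2\sqrt s$. The upper inequality gives $s'\le(\sqrt{sP}+P^{-1/2})^2$. The lower one gives $\sqrt s\le(1+\sqrt{1+s'P})/P$. These imply \eqref{eq:reg}.
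\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Algorithm~\ref{alg:dec} applies the inverses of the register operations of Algorithm~\ref{alg:enc} in reverse order. It suffices to check, by downward induction on $l$, that it has the correct centers. In round $l$, the center $b_{l-m}$ requires $y_{l-m+1}$ and $v_{l-m+1},\dots,v_l$. These come from earlier rounds or from $z$ and \eqref{eq:end}. The pop therefore returns $q_{l-m}$, which determines $v_{l-m}$ and $y_{l-m}$. The center $a_l$ requires $y_l$ and $v_{l-m},\dots,v_{l-1}$, which are now known. For $l<m$ this uses \eqref{eq:start}, computed in round $m$. The evaluation counts can be read from the algorithms.

When the encoder pops $q_i$, its register and $a_i$ depend only on the seeds with index less than $i$. Condition on those seeds. Since $\zeta_i$ is uniform, $q_i$ has law $P_i(\cdot\mid a_i)$ given $\omega_i$. Averaging over $\omega_i$ gives, for bounded measurable $f$,
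\[
\E f(u_i)=\int_{[0,1/\kappa)^d}\sum_{j\in\Z^d}(f\varphi)(\omega+j/\kappa-a_i/\delta)\,d\omega=\int f\varphi .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Write $|Y|_2=(\E|Y|^2)^{1/2}$, $c=1+\frac1{2m}$ and $J_i=J(\tau_i)$. The conditions $m\le\kappa$ and $n\ge\kappa^4$ give
\[
\delta\le h/\kappa,\qquad \sqrt h\le1/\kappa,\qquad m^2h\le1/\kappa,\qquad m^2h^2\le\delta/\kappa .
\]
By Proposition~\ref{prop:exact}, after enlarging the probability space we may write $u_i=g_i+w_i$, where the pairs $(g_i,w_i)$ are independent copies of $(g,w)$.

Put $U=1+\max_i|u_i|$. Gaussian concentration gives $\PP(U>\frac52+t)\le ne^{-dt^2/2}$. Since $d\ge n^2$,
\begin{equation}\label{eq:U}
\E(U^2-16)_+\le Cne^{-n^2},\qquad \E U\le C .
\end{equation}

Let $\psi=-\log\varphi$. Differentiating the convolution gives $\nabla\psi(u)=u-\E[w\mid u]$ and $\nabla^2\psi(u)=I-\mathrm{Cov}(w\mid u)$. This covariance is diagonal, with entries at most $1/4$. Hence
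\begin{equation}\label{eq:psi}
0\preceq\nabla^2\psi\preceq I,\qquad |\nabla\psi(u)|\le|u|+1,\qquad \psi(u)\le Cd(1+|u|^2).
\end{equation}
The central quantities are
\begin{align}
e_i&=\frac{a_i-b_i}{\delta}=\frac h\delta\Big(\frac1{2m}\sum_{0<|j|\le m}v_{i+j}-v_i\Big),\label{eq:e}\\
W&=\sum_{i=0}^{n-1}\log\frac{P_i(q_i\mid a_i)}{P_i(q_i\mid b_i)}=\sum_{i=0}^{n-1}\big(\psi(u_i+e_i)-\psi(u_i)\big).\notag
\end{align}
Steps 1--4 concern the \emph{ideal run}. It uses the same $u_i$, starts at $y_0=x$, and omits the rounding in \eqref{eq:y}. Step 5 restores the rounding. Step 6 shows that $W$ controls the growth of the register.

\medskip\noindent\emph{Step 1: one noisy evaluation.}
For fixed $a$ and $t$ we claim
\begin{equation}\label{eq:one}
\big|v(a+\delta(g+w),t)-v(a,t)-\delta Dv(a,t)g\big|_2\le C\delta/\kappa .
\end{equation}
Dropping $w$ changes the first term by at most $L\delta/(2\kappa)$. Let $G(g)=v(a+\delta g,t)-v(a,t)-\delta Dv(a,t)g$. By the heat equation, $\E G=\frac12\int_0^{\delta^2}\E\Delta v(a+\sqrt r\,g,t)\,dr$, so $|\E G|\le L\delta^2/2$. The Gaussian Poincar\'e inequality, summed over components, gives
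\[
\E|G-\E G|^2\le\delta^2\,\E|Dv(a+\delta g,t)-Dv(a,t)|_F^2\le L^2\delta^4 .
\]
Since $\delta\le1/\kappa$, this proves \eqref{eq:one}.

\medskip\noindent\emph{Step 2: accuracy.}
Extend $V=X'$ beyond $[0,1]$ by its tangent lines at the endpoints, and put $V_i=V(\tau_i)$. Then $|V'|\le B$ and $V'$ is $B$-Lipschitz. Taylor's formula and the midpoint quadrature rule give, for every value of the noise,
\begin{align}
v_i-V_i&=O(Bmh^2) && (-m\le i<0),\label{eq:g0}\\
y_i-X(ih)&=h\sum_{l=0}^{i-1}(v_l-V_l)+O(Bh^2) && (0\le i\le n),\label{eq:yerr}\\
a_i-X(\tau_i)&=y_i-X(ih)+\frac h{2m}\sum_{j=1}^m(v_{i-j}-V_{i-j})+O(Bmh^2) && (0\le i<n),\label{eq:aerr}\\
v_i-V_i&=O\big(m|y_n-X(1)|+Bmh^2\big) && (n\le i<n+m).\label{eq:g1}
\end{align}
Let $\alpha_i=|a_i-X(\tau_i)|_2$. The center $a_l$ depends only on earlier noise, so \eqref{eq:one} gives
\begin{equation}\label{eq:vl}
v_l-V_l=\big(v(a_l,\tau_l)-V_l\big)+\delta Dv(a_l,\tau_l)g_l+r_l,\qquad |r_l|_2\le C\delta/\kappa\qquad(0\le l<n).
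\end{equation}
The first term has norm at most $L\alpha_l$. The second terms are martingale differences of norm at most $L\delta$. Therefore
\[
|y_i-X(ih)|_2\le Lh\sum_{l<i}\alpha_l+L\delta\sqrt h+C\delta/\kappa+CBh^2 .
\]
Substituting in \eqref{eq:aerr} gives $\alpha_i\le Ch\sum_{l<i}\alpha_l+CB\delta/\kappa$. The discrete Gr\"onwall inequality yields
\begin{equation}\label{eq:idealacc}
\max_i\alpha_i+\max_i|y_i-X(ih)|_2\le CB\delta/\kappa=CB\kappa^2h^2 .
\end{equation}
Also $|(Dv(a_l,\tau_l)-J_l)g_l|_2\le L\alpha_l$. So \eqref{eq:vl}, \eqref{eq:g0} and \eqref{eq:g1} give
\begin{equation}\label{eq:exp}
|v_l-V_l-\delta J_lg_l|_2\le CB\delta/\kappa\quad(0\le l<n),\qquad |v_l-V_l|_2\le CB\delta\quad(-m\le l<n+m).
\end{equation}
The contribution of the exact velocities to \eqref{eq:e} is an average of second differences, so
\begin{equation}\label{eq:second}
\Big|\frac1{2m}\sum_{0<|j|\le m}V_{i+j}-V_i\Big|\le Bm^2h^2\le B\delta/\kappa .
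\end{equation}

We also need a pathwise bound. Repeat the Gr\"onwall argument with $|v_l-V_l|\le L|a_l-X(\tau_l)|+L\delta U$ in place of \eqref{eq:vl}. It gives $|y_n-X(1)|\le CB\delta U$ and $|v_l-V_l|\le CB\delta U$ for $l<n$. Together with \eqref{eq:g1} and \eqref{eq:second}, this shows
\begin{equation}\label{eq:path}
|e_i|\le CmBhU\qquad(0\le i<n).
\end{equation}

\medskip\noindent\emph{Step 3: the size of $e_i$.}
For $m\le i<n-m$, equations \eqref{eq:e}, \eqref{eq:exp} and \eqref{eq:second} give
\[
\Big|e_i-h\Big(\frac1{2m}\sum_{0<|j|\le m}J_{i+j}g_{i+j}-J_ig_i\Big)\Big|_2\le CBh/\kappa .
\]
The $g_l$ are independent, and $|J_{i+j}-J_i|_F\le CBmh$. Hence $\E|e_i|^2=h^2\big(c|J_i|_F^2+O(B^2/\kappa)\big)$. For the other indices, of which there are at most $2m$, \eqref{eq:exp} and \eqref{eq:second} give $\E|e_i|^2\le CB^2h^2$. Summing,
\begin{equation}\label{eq:quad}
\sum_i\E\|e_i\|^2\le ch\int_0^1\|J\|_F^2\,dt+CB^2dh/\kappa .
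\end{equation}

\medskip\noindent\emph{Step 4: the correlation of $e_i$ with $u_i$.}
In the ideal run, $e_i$ is a $C^1$ and globally Lipschitz function of the noise. Integration by parts gives
\[
\E\langle\nabla\psi(u_i),e_i\rangle=\E\tr(\partial e_i/\partial u_i).
\]
Fix $i$. Write $\partial=\delta^{-1}\partial/\partial u_i$ and $\tilde J_l=Dv(q_l,\tau_l)$. Matrix errors in this step are in operator norm. We have $\partial v_l=0$ for $l<i$, and $\partial v_i=\tilde J_i$. For $i<l\le\min(i+m,n-1)$, all of $v_i,\dots,v_{l-1}$ occur in the average that defines $a_l$. So
\[
\partial q_l=ch\sum_{r=i}^{l-1}\partial v_r,\qquad \partial v_l=\tilde J_l\,\partial q_l .
\]
Gr\"onwall's inequality gives $\partial v_l=O(h)$ for these $l$. Substituting back gives $\partial v_l=ch\tilde J_l\tilde J_i+O(mh^2)$. For $i<n-m$ it follows that
\[
\frac{\partial e_i}{\partial u_i}=-h\tilde J_i+\frac{ch^2}{2m}\sum_{j=1}^m\tilde J_{i+j}\tilde J_i+O(mh^3).
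\]
For the last $m$ indices, $\partial y_n=O(h)$. The velocities in \eqref{eq:end} then have $\partial v_l=O(mh)$, and $\partial e_i/\partial u_i=-h\tilde J_i+O(mh^2)$.

Now take traces, using $|\tr M|\le d|M|_F$ and $|\tr MM'|\le d|M|_F|M'|_F$. We have $\E|\tilde J_l-J_l|_F\le L\,\E|q_l-X(\tau_l)|\le CB\delta$. Therefore
\[
\sum_i\E\tr\frac{\partial e_i}{\partial u_i}=-h\sum_i\tr J_i+\frac{ch^2}2\sum_i\tr(J_i^2)+O\big(Bd(\delta+m^2h^2)\big).
\]
The midpoint rule gives $h\sum_i\tr J_i=\log\det D\Phi(x)+O(B^2dh^2)$. Also $h\sum_i\tr(J_i^2)=\int_0^1\tr(J^2)\,dt+O(Bdh)$.

By \eqref{eq:psi}, $W\le\sum_i\big(\langle\nabla\psi(u_i),e_i\rangle+\frac12\|e_i\|^2\big)$. Combine the estimates above with \eqref{eq:quad} and the identity $\frac12(\tr(J^2)+\|J\|_F^2)=\|S\|_F^2$. The result is
\begin{equation}\label{eq:W}
\E W\le-\log\det D\Phi(x)+ch\int_0^1\|S\|_F^2\,dt+CB^2dh/\kappa .
\end{equation}

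\medskip\noindent\emph{Step 5: rounding.}
The actual run starts within $\eta\le h^5$ of $x$, and each rounding moves a velocity by at most $\eta/h\le h^4$. The two runs share their noise. By Gr\"onwall's inequality, their values of $y_i$, of $a_i$, and of $v_i$ for $0\le i<n$ differ by $O(h^4)$. Their extrapolated velocities differ by $O(mh^4)$. Thus \eqref{eq:idealacc} implies \eqref{eq:acc}.

The two values of $e_i$ differ by $O(mh^5/\delta)=O(h^3)$. By \eqref{eq:psi} and \eqref{eq:path}, the two values of $W$ differ by $O(BUdh^2)$. So \eqref{eq:path} and \eqref{eq:W} hold for the actual run as well.

\medskip\noindent\emph{Step 6: the register.}
Number the pops and pushes $j=1,\dots,2n$ in the order performed. Let $\pi_j$ be the probability of the symbol in operation $j$. Assign to the operation the factor $\pi_j$ if it is a pop and $1/\pi_j$ if it is a push. Let $A_j$ be the product of the first $j$ factors, so that $A_{2n}=e^W$. Iterate \eqref{eq:reg} and include the final addition of $1$. The output $s$ satisfies
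\[
\sqrt s\le\sqrt{s_0A_{2n}}+\sum_{j=1}^{2n}\frac3{\pi_j}\sqrt{A_{2n}/A_j}\le\sqrt{s_0e^W}\big(1+6ne^Zs_0^{-1/2}\big),\qquad Z:=\max_j\log\frac1{\pi_j\sqrt{A_j}} .
\]
Since $K^d\le s_0<2K^d$,
\begin{equation}\label{eq:logs}
\log s\le d\log K+W+\log2+2\log(1+6n)+(2Z-d\log K)_+ .
\end{equation}

It remains to bound $Z$. By \eqref{eq:psi} and \eqref{eq:path}, $\log(1/\pi_j)\le d(\log\kappa+CB^2U^2)$ for every $j$. At any time, at most $m+1$ symbols have been popped and not yet pushed. Each of them contributes at most this amount to $\log(1/A_j)$. A symbol that has been both popped and pushed contributes
\[
\psi(u_i)-\psi(u_i+e_i)\le-\langle\nabla\psi(u_i),e_i\rangle\le CdmBhU^2 .
\]
Hence $Z\le Cdm(\log\kappa+B^2U^2)$. By \eqref{eq:U},
\[
\E(2Z-d\log K)_+\le d\big(Cm(B^2+\log\kappa)-\log K\big)_++CdmB^2ne^{-n^2}.
\]
The last term is $O(B^2dh/\kappa)$. So is $\log2+2\log(1+6n)$, because $d\ge n^2$. Now \eqref{eq:W} and \eqref{eq:logs} give \eqref{eq:store}.
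\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
A \emph{query} at $a$ returns $(\Pi_1a,\dots,\Pi_ka)$. One query simulates one evaluation of $v$. The proof compares the true ranks with other ranks, for which the data occupy more volume and which $N$ queries cannot rule out.

\begin{lemma}\label{lem:key}
Suppose an algorithm receives $x$ and a seed, makes at most $N$ queries, and outputs a bounded number $Q(x)\ge0$. Suppose that $\int Q(x)\,dx\le1$ for every seed and every orthogonal decomposition $(\Pi_j)$, of any ranks. Then, in the setting of Theorem~\ref{thm:lower},
\[
\E[-\log Q(x)]\ge\tfrac d2\log(2\pi e\,M_N)-o(d),
\]
where the $o(d)$ term does not depend on the algorithm.
\end{lemma}
\begin{proof}
Consider the following experiment. Draw $\xi\sim\mathcal N(0,I_d)$ independently of the decomposition, query $\xi$, form $x=\sum_j\mu_j^{1/2}\Pi_j\xi$, and run the algorithm. Given the decomposition, $x\sim\mathcal N(0,\Sigma)$. After padding, the experiment makes exactly $N+1$ queries. Its transcript consists of $\xi$, the seed and the answers, and it determines $Q(x)$.

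Let $\PP$ be the law of the transcript for ranks $d_j$. Let $\PP'$ be its law for ranks $d_j'$ that sum to $d$ and satisfy
\[
\frac{d_j'}{d}\to p_j':=\frac{p_j\mu_j^{1/(N+1)}}{\sum_lp_l\mu_l^{1/(N+1)}} .
\]
Take $d$ so large that all ranks exceed $N+1$.

\medskip\noindent\emph{The divergence between transcripts.}
Let $H_i$ be the span of the answers to the first $i$ queries. Each answer vector lies in a known eigenspace, so the action of every $\Pi_j$ on $H_i$ is known. We may therefore replace the next query by its normalized component in $H_i^\perp$. If that component vanishes, we use any unit vector of $H_i^\perp$.

We claim that, given the transcript so far, $\dim H_i=ki$ and the decomposition restricted to $H_i^\perp$ is uniform with ranks $d_j-i$. This is true for $i=0$. Assume it for $i$, and let $a\in H_i^\perp$ be the next query. By rotation invariance, the weights $\theta_j=\|\Pi_ja\|^2$ have the Dirichlet law with parameters $\beta_j=(d_j-i)/2$. They are almost surely positive, so $\dim H_{i+1}=k(i+1)$. Given the answer, the law of the decomposition is invariant under the orthogonal group of $H_{i+1}^\perp$. That group acts transitively on decompositions of $H_{i+1}^\perp$ with ranks $d_j-i-1$. This proves the claim.

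Given $\theta$, the answer is an orthogonal $k$-tuple in $H_i^\perp$ with sum $a$ and squared norms $\theta$. The orthogonal maps of $H_i^\perp$ that fix $a$ act transitively on such tuples and preserve the law of the answer. So this conditional law does not depend on the ranks. By the chain rule, $\KL(\PP\|\PP')$ is a sum of $N+1$ divergences between Dirichlet laws. With $\beta_j'=(d_j'-i)/2$ we have $\sum_j\beta_j=\sum_j\beta_j'$, and the $i$th divergence is
\[
\sum_j\Big(\log\Gamma(\beta_j')-\log\Gamma(\beta_j)-(\beta_j'-\beta_j)(\log\Gamma)'(\beta_j)\Big)=\sum_j\beta_j'\log\frac{\beta_j'}{\beta_j}+o(d)
\]
by Stirling's formula. Therefore
\begin{equation}\label{eq:KL}
\KL(\PP\|\PP')=\tfrac d2(N+1)\,\KL(p'\|p)+o(d).
\end{equation}

\medskip\noindent\emph{Change of measure.}
Let $\gamma$ be the standard Gaussian density, and write $\det\Sigma'=\prod_j\mu_j^{d_j'}$. For the ranks $d_j'$, given the decomposition and the seed, $x$ has density $\gamma(\xi)(\det\Sigma')^{-1/2}$. The normalization of $Q$ thus gives
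\[
\E_{\PP'}[Q(x)/\gamma(\xi)]\le(\det\Sigma')^{-1/2}.
\]
Apply the Donsker--Varadhan inequality $\E_\PP f\le\KL(\PP\|\PP')+\log\E_{\PP'}e^f$ to $f=\log(Q(x)/\gamma(\xi))$. Since $\E[-\log\gamma(\xi)]=\frac d2\log(2\pi e)$, equation \eqref{eq:KL} gives
\[
\E_\PP[-\log Q]\ge\frac d2\Big(\log(2\pi e)+\sum_jp_j'\log\mu_j-(N+1)\KL(p'\|p)\Big)-o(d).
\]
By the choice of $p'$, we have $\sum_jp_j'\log\mu_j-(N+1)\KL(p'\|p)=\log M_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $\bar\gamma(z)$ be the standard Gaussian mass of the cube of side $\eta$ centered at $z$. Run the encoder on $\tilde x$ and set
\[
Q(x)=\Big(\frac K\eta\Big)^d\,\frac{\bar\gamma(z)}{2s(1+\log s)^2}.
\]
This is constant on input cells, which have volume $(\eta/K)^d$. Distinct cells give distinct pairs $(z,s)$. Also $\sum_z\bar\gamma(z)=1$ and $\sum_{s\ge1}s^{-1}(1+\log s)^{-2}\le2$. Hence $\int Q\le1$.

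Jensen's inequality gives $\bar\gamma(z)\ge\eta^d\gamma(z)e^{-d\eta^2/24}$. Since $\Phi(x)$ is standard Gaussian, $\E|z|^2\le(1+\varepsilon)^2$. Lemma~\ref{lem:key} and concavity of the logarithm now yield
\[
\E\log s+2\log(1+\E\log s)-d\log K\ge\frac d2\log M_N-d\Big(\varepsilon+\frac{\varepsilon^2}2+\frac{\eta^2}{24}\Big)-o(d).
\]
If $\E\log s>d^2$, the asserted bound is trivial for large $d$. Otherwise the second term on the left is $o(d)$. Adding $\log\det D\Phi=-\frac d2\log M_\infty+o(d)$ proves (a).

(b) Run the decoder as well. Replace $Q(x)$ by $0$ unless the two procedures finish within $N$ queries and return $\tilde x$. The encoder is injective on the inputs that remain, whatever the ranks, so $\int Q\le1$ always holds. For the ranks $d_j$, the value of $Q$ is unchanged. The proof of (a) applies.

(c) Suppose that $\E|x-\hat x|^2\le\mathsf D$ along a sequence of dimensions, with $\mathsf D>0$. Let $\ell$ be the length of the message. Set
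\[
Q(x)=e^{-\ell}(2\pi\mathsf D)^{-d/2}\exp\big(-\|x-\hat x\|^2/(2\mathsf D)\big).
\]
For a fixed seed and decomposition, $\hat x$ is a function of the message. Kraft's inequality then gives $\int Q\le1$. Moreover, $\E[-\log Q]\le rd+\frac d2\log(2\pi e\,\mathsf D)$. Lemma~\ref{lem:key} gives $\mathsf D\ge M_Ne^{-2r}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Lower bound.} For an orthogonal projection $\Pi$ of any rank, let $v(x)=\sigma(2\Pi-I)x$. Its Jacobian is constant, and $|S|_F=\|Dv\|_{\rm op}=\sigma$. Its trajectories satisfy $|X^{(j)}|\le\sigma^je^\sigma|\Phi(x)|$. So $v\in\mathcal F_d$. These fields form the family of Theorem~\ref{thm:lower} with $\mu_{1,2}=e^{\mp2\sigma}$ and $F_t(\mu)=-\frac12\log\mu$. For $p=(\frac12,\frac12)$,
\[
\frac12\log\frac{M_N}{M_\infty}=\frac{N+1}2\log\cosh\frac{2\sigma}{N+1}=\frac{\sigma^2}N+O(N^{-2}).
\]
The supremum over $\mathcal F_d$ is at least the average over $\Pi$. Apply Theorem~\ref{thm:lower}(a) with $\varepsilon=N^{-5/4}$.

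\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with $n=N-4$ and $m=\kappa=\lfloor n^{1/4}\rfloor$, and average over $x$. We may take $B=L(1+|\xi|)$ with $\xi=\Phi(x)\sim\mathcal N(0,I_d)$. Then $\E B^2\le4L^2$. The root mean square error is at most $Cn^{-3/2}$, which is below $N^{-5/4}$ for large $N$. The first two terms of \eqref{eq:store} have mean at most $d(\sigma^2/N+CN^{-5/4})$.

Finally, $B^2\to4L^2$ in mean as $d\to\infty$. The hypothesis on $K$, with a large enough constant, gives $\log K\ge Cm(4L^2+\log\kappa)$ for the constant $C$ in \eqref{eq:store}. So the last term of \eqref{eq:store} has mean $o(d)$, uniformly over $\mathcal F_d$.
\end{proof}

\section{Limitations}\label{app:lim}
The results are theoretical, and we report no experiments. The lower bound is explicit for every $N$, but the matching upper bound is asymptotic. Its constants grow exponentially with $L$, and it needs fine input and latent grids. It gives no numerical guarantee for eight steps on a particular network.

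Theorem~\ref{thm:main} is a minimax statement. An individual flow can be cheaper, for example when part of its strain is a known scalar dilation. If the ranks of the hard family are promised in advance and each direction has $N$ evaluations, Theorem~\ref{thm:lower}(b) leaves a gap of a factor of two. We prove no matching upper bound for Theorem~\ref{thm:lower}(c).

We count evaluations of $v$ and not other arithmetic. The seed is public, independent of the input, and not counted as storage. As with other exactly reversible solvers, repeated evaluations of the network at the same point must return the same value.

\end{document}
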